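\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\BL}{\mathbb{D}_{\mathrm{BL}}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Convergence of Stein Self-Repulsive Dynamics:\\ A Proof by One Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ye, Ren and Liu that self-repulsive Langevin dynamics converges to its target distribution. We couple the algorithm directly with the stationary Langevin diffusion, along which the Stein force is an average of centered, weakly correlated terms. The theorem then reduces to one scalar recursion. No mean-field dynamics, change of measure or ergodic theory for the chain with memory is needed. The proof also gives a non-asymptotic Wasserstein-2 bound. In the limit considered in the original theorem, it gives convergence for every strength of repulsion and removes several other hypotheses.
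\end{abstract}

\section{Introduction}

Langevin dynamics is a standard tool for sampling from a density known up to a constant. Its moves are local, so successive samples can be strongly correlated. To reduce this correlation, \citet{ye2020} introduced self-repulsive Langevin dynamics (SRLD), which adds to each update the Stein variational gradient \citep{liu2016svgd} computed from $M$ earlier samples of the same chain. Their main result (Corollary~4.1 there) says that the added force causes no asymptotic bias: the law of the iterate tends to the target in a suitable joint limit of long time, large $M$ and small step size.

The original proof, which is the only one we know of, passes through two nonlinear processes. The algorithm is compared with a discrete-time mean-field dynamics, using geometric ergodicity of a high-order Markov chain, mixing coefficients and a regularity assumption on the law of the algorithm. That dynamics is compared with a continuous-time one by a Girsanov-type computation. The limit of the latter is assumed to exist, and is identified through a nonlinear Fokker--Planck equation. Moment bounds are needed for all three processes.

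In this work, we compare the algorithm with the ordinary Langevin diffusion in equilibrium. Every moment bound and every decorrelation estimate then concerns this diffusion, whose law is known. The complete proof, in Appendix~\ref{app:main}, consists of two elementary lemmas and an induction. The only outside facts it uses, beyond basic probability, are that the Langevin equation is well posed and preserves the target.

\section{Background: Langevin Dynamics \& Stein Self-Repulsion}

\textbf{Langevin Diffusion} \quad
Let $\rho^*\propto e^{-V}$ be a probability density on $\R^d$ with $\nabla V$ Lipschitz, and let $\mathcal B$ be a standard Brownian motion. The equation
\begin{equation}\label{eq:diff}
dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,d\mathcal B_t
\end{equation}
has a unique strong solution. If $Y_0\sim\rho^*$ is independent of $\mathcal B$, then $Y_t\sim\rho^*$ for all $t$ \citep[see, e.g.,][Section~2]{dalalyan2017}.

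\medskip\noindent\textbf{Self-Repulsive Langevin Dynamics} \quad
Given a kernel $K$, the Stein velocity field of a measure $\mu$ is
\[
g(x;\mu)=\int\big[-K(y,x)\nabla V(y)+\nabla_yK(y,x)\big]\,\mu(dy).
\]
Fix a step size $\eta>0$, a strength $\alpha\ge0$, and integers $M,m\ge1$. Here $m$ is the thinning factor, written $c_\eta$ by \citet{ye2020}, and $c=m\eta$ is the time between stored samples. For any sequence $x=(x_n)$ in $\R^d$ and $n\ge Mm$, its \emph{memory} at step $n$ is
\[
\delta^x_n=\frac1M\sum_{j=1}^M\delta_{x_{n-jm}}.
\]
SRLD starts from $\theta_0\sim\rho_0$ and follows
\begin{equation}\label{eq:srld}
\theta_{n+1}=\theta_n-\eta\nabla V(\theta_n)+\eta\alpha g_n+\sqrt{2\eta}\,e_n,
\qquad
g_n=\begin{cases}0,&n<Mm,\\ g(\theta_n;\delta^\theta_n),&n\ge Mm,\end{cases}
\end{equation}
where the $e_n\sim\mathcal N(0,I)$ are independent of each other and of $\theta_0$. We write $\rho_n=\mathrm{Law}(\theta_n)$.

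\section{Coupling with the Stationary Diffusion}\label{sec:coupling}

Suppose that $\rho_0$ and $\rho^*$ have finite second moments. Let $(\theta_0,Y_0)$ be an optimal coupling of them for the quadratic cost, independent of $\mathcal B$. Drive \eqref{eq:diff} and \eqref{eq:srld} by the same noise, $e_n=(\mathcal B_{(n+1)\eta}-\mathcal B_{n\eta})/\sqrt\eta$, and put
\[
y_n=Y_{n\eta},\qquad T(x)=x-\eta\nabla V(x),\qquad
r_n=\frac1\eta\int_{n\eta}^{(n+1)\eta}\big[\nabla V(Y_t)-\nabla V(y_n)\big]\,dt.
\]
Then $y_n\sim\rho^*$, and subtracting the two updates gives
\begin{equation}\label{eq:difference}
\theta_{n+1}-y_{n+1}
=\underbrace{T(\theta_n)-T(y_n)}_{\text{contraction}}
+\underbrace{\eta r_n}_{\text{discretization}}
+\underbrace{\eta\alpha g_n}_{\text{repulsion}}.
\end{equation}
The first two terms are those of ordinary Langevin dynamics. The third raises two difficulties.

First, the field $g(\cdot;\delta_n^\theta)$ is evaluated at a point that depends on the memory. We bound it at all points at once by the norm of an average of Hilbert-space features. This removes the dependence, and reduces the law of large numbers to a variance computation.

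Second, $K(y,x)\nabla V(y)$ is not globally Lipschitz. Replacing $\delta^\theta_n$ by $\delta^y_n$ therefore costs a random factor, which is correlated with the coupling error. We arrange for this factor to be the average of $|\nabla V|^2$ over the memory of the \emph{diffusion}. The same variance computation then lets us replace it by a constant.

\medskip\noindent\textbf{Remark} \quad
Synchronous coupling with the diffusion is the standard route to Wasserstein bounds for Langevin Monte Carlo \citep{dalalyan2017,durmus2019}, also with inexact gradients \citep{dalalyan2019}. Our feature norm is the kernel Stein discrepancy \citep{liu2016ksd,chwialkowski2016} in Fourier form \citep[see][]{wynne2022}. The estimate in Lemma~\ref{lem:feature}(ii) is a version of the one behind Lemma~18 of \citet{gorham2017}.

\medskip\noindent\textbf{Remark} \quad
The closest work in method is that of \citet{du2023}. They compare a self-interacting diffusion with the Markov diffusion obtained by freezing the interaction at equilibrium, derive decorrelation from contraction, and solve an inequality with delay. \citet{chassagneux2024} treat Euler schemes in that setting. Our plan is of the same kind. Their theorems, however, assume a global monotonicity condition that the Stein drift violates. They also rest on Wasserstein estimates for empirical measures, which we do not need.

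\medskip\noindent\textbf{Remark} \quad
For parallel particles with Stein interaction and Langevin noise, \citet{banerjee2026} obtain convergence rates by entropy and coupling methods. Their coupling also has a random coefficient that depends only on the reference process, and they control it by exponential moments. Their system has no memory. \citet{hu2026} study a different single-chain method, which is repelled by a running average of scores.

\section{Theoretical Analysis of the Coupling}

We estimate $\E|\theta_n-y_n|^2$ in three steps:
\begin{enumerate}[leftmargin=2em,label=(\arabic*),itemsep=0pt]
\item The mean square of the repulsive force is bounded by a sampling error plus a multiple of the average of $M$ past coupling errors.
\item Inserting this in \eqref{eq:difference} gives a linear recursion with delay.
\item The recursion is solved by induction. Each past error has weight $1/M$, so errors grow by at most a constant factor over a whole memory window of duration $Mc$.
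\end{enumerate}

\noindent\textbf{Notations} \quad
The Euclidean norm is $|\cdot|$, and $\mu(F)=\int F\,d\mu$. The Wasserstein-2 and bounded Lipschitz distances are $\W_2$ and $\BL$, so that $\BL\le\min\{2,\W_2\}$. Unless stated otherwise, $C$ is a constant that depends only on $d$, $V$ and the bandwidth $\sigma$ below. It may change from line to line.

\subsection{Assumptions}

\begin{assumption}[RBF Kernel]\label{asm:K}
$K(x,y)=\exp(-|x-y|^2/\sigma)$ with $\sigma>0$ fixed.
\end{assumption}

\begin{assumption}[Smoothness and Strong Convexity]\label{asm:V}
There are $0<L\le b$ such that for all $x,y$,
\[
|\nabla V(x)-\nabla V(y)|\le b|x-y|,\qquad
\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge L|x-y|^2.
\]
\end{assumption}

Both are among the hypotheses of the original result. The second implies that $\rho^*$ has Gaussian tails, and hence all moments. We define
\begin{gather*}
Q=|\nabla V|^2,\qquad a=\rho^*(Q),\qquad s=\sqrt{2/\sigma},\qquad \ell=b+s^2\sqrt{d+2},\\
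\Lambda=2\ell^2+2s^2(a+1),\qquad \beta=\frac{16\Lambda\alpha^2}{L^2},\qquad \tau=\frac1M+\frac1{Mc}.
\end{gather*}

\subsection{Main Theorems}

The proofs are given in Appendix~\ref{app:main}.

\begin{thm}[Non-Asymptotic Bound]\label{thm:main}
Let Assumptions \ref{asm:K} and \ref{asm:V} hold, let $\eta\le L/b^2$, and suppose $w=\W_2^2[\rho_0,\rho^*]<\infty$. For all $\alpha\ge0$, $M,m\ge1$ and $k\ge0$,
\[
\W_2^2[\rho_k,\rho^*]\le w\,e^{-Lk\eta/2}+C\,e^{\beta k\eta/(Mc)}\big(\eta+\alpha^2(1+w)\tau\big).
\]
If $\beta<1$, the factor $e^{\beta k\eta/(Mc)}$ may be replaced by $1/(1-\beta)$.
\end{thm}

\begin{cor}[Convergence to the Target]\label{cor:main}
Let Assumptions \ref{asm:K} and \ref{asm:V} hold. Fix any $\alpha\ge0$, any $c>0$ and any initial law $\rho_0$. Let $\eta\to0$, $M\to\infty$ and $k\eta\to\infty$, with $k\eta/(Mc)$ bounded. Then
\[
\BL[\rho_k,\rho^*]\to0.
\]
If $\rho_0$ has a finite second moment, then also $\W_2[\rho_k,\rho^*]\to0$. If $\beta<1$, the ratio $k\eta/(Mc)$ need not be bounded.
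\end{cor}

\noindent\textbf{Remark} \quad
Corollary~4.1 of \citet{ye2020} is the case $k\eta/(Mc)\to\gamma>1$. It has four further hypotheses that are not needed here: smallness of $\alpha$, their regularity condition (Assumption~4.3 there), existence of a limit for the continuous-time mean-field dynamics, and the exponentially small step size imposed by $\exp(C\alpha^2k\eta)\eta^2\to0$. Their Theorems~4.1 and~4.2 are intermediate statements about the two auxiliary processes alone. We neither use nor reprove them.

\section{Extension to the Mean-Field Limit}

The remaining intermediate statement of \citet{ye2020}, their Theorem~4.3, does concern the algorithm. It is not needed above, but the same two lemmas prove it. The mean-field chain $\tilde\theta_n$, with laws $\tilde\rho_n$, starts at $\theta_0$ and follows \eqref{eq:srld} with its memory replaced by $\tilde\rho^M_n=\frac1M\sum_{j=1}^M\tilde\rho_{n-jm}$.

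\begin{thm}[Mean-Field Limit]\label{thm:mf}
Let Assumptions \ref{asm:K} and \ref{asm:V} hold, and let $\rho_0$ have a finite second moment. There are $\alpha_0,C>0$, depending only on $d,V,\sigma,c,\rho_0$, such that for all $\alpha\le\alpha_0$, $\eta\le L/b^2$ and $M\ge1$,
\[
\sup_{k\ge0}\W_2^2[\rho_k,\tilde\rho_k]\le C\alpha^2/M.
\]
Moreover, $\rho_k=\tilde\rho_k$ for $k\le Mm$.
\end{thm}

The original bound, also stated for small $\alpha$ and $\eta$, is $\mathcal O(\alpha^2/M+\eta^2)$. The proof of Theorem~\ref{thm:mf} is in Appendix~\ref{app:mf}.

\section{Conclusion}

The convergence of SRLD follows from one coupling with the stationary Langevin diffusion. For fixed $c$ and any strength of repulsion, the squared Wasserstein error over a bounded number of memory windows is $\mathcal O(\eta+1/M)$, plus an exponentially decaying initial error. For weak repulsion this holds for all time. Our argument does not settle uniformity in time under strong repulsion, nor the case of non-convex potentials.

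\appendix

\section{Detailed Analysis of the Coupling}\label{app:main}

\subsection{Additional Notation}

Let $\nu=\mathcal N(0,s^2I)$ and $\mathcal H=L^2(\nu;\mathbb C^d)$, regarded as a real Hilbert space with norm $\|\cdot\|$. The \emph{Stein feature} $\xi(y)\in\mathcal H$ of a point $y\in\R^d$ is the function
\[
\xi(y)(\omega)=\big(\mathrm i\omega-\nabla V(y)\big)\,e^{\mathrm i\omega\cdot y}.
\]
It satisfies $\|\xi(y)\|\le C(1+|y|)$. For a random element $X$ of a Hilbert space, $\Var X=\E\|X-\E X\|^2$. For a real sequence $(u_n)$, we put $\bar u_n=\frac1M\sum_{j=1}^Mu_{n-jm}$ if $n\ge Mm$, and $\bar u_n=0$ otherwise.

\subsection{Technical Lemmas}

\begin{lem}[Stein Features]\label{lem:feature}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item We have $\rho^*(\xi)=0$. For every finite signed measure $\mu$ with a finite first moment, the field $g(\cdot;\mu)$ is bounded by $\|\mu(\xi)\|$ and is $s\|\mu(\xi)\|$-Lipschitz.
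\item For all $x,y$, we have $\|\xi(x)-\xi(y)\|\le\ell|x-y|+|\nabla V(y)|\min\{2,s|x-y|\}$.
\item Let $\mu$ and $\mu'$ be the empirical measures of points $x_1,\dots,x_M$ and $x'_1,\dots,x'_M$, and let $D=\frac1M\sum_j|x_j-x'_j|^2$. For every $R\ge0$,
\[
\|\mu(\xi)-\mu'(\xi)\|^2\le(2\ell^2+2s^2R)\,D+8\big(\mu'(Q)-R\big)_+.
\]
\end{enumerate}
\end{lem}

\begin{lem}[Averages Along a Contracting Chain]\label{lem:var}
Let $Z_{i+1}=\Phi_i(Z_i)$ in $\R^d$, where $Z_1$ and the random maps $\Phi_1,\dots,\Phi_{M-1}$ are independent, and each $\Phi_i$ is $e^{-\lambda}$-Lipschitz with $\lambda>0$. Suppose that $\E|Z_i|^4\le B$ for all $i$, and that $F$ is a Hilbert-valued function with
$\|F(x)-F(y)\|\le B(1+|x|+|y|)|x-y|$. Then, with $C_B$ depending only on $B$,
\[
\Var\Big[\frac1M\sum_{i=1}^MF(Z_i)\Big]\le\frac{C_B}{M}\Big(1+\frac1\lambda\Big).
\]
\end{lem}

The condition on $F$ holds for $F=\xi$ by Lemma~\ref{lem:feature}(ii), and for $F=Q$ because $\nabla V$ is Lipschitz.

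\subsection{Proof of Main Theorems}

\subsubsection{Proof of Theorem \ref{thm:main}}

Use the coupling of Section~\ref{sec:coupling} and let $u_n=\E|\theta_n-y_n|^2$. Then $u_0=w$ and $\W_2^2[\rho_n,\rho^*]\le u_n$.

\medskip\noindent\textbf{Bounding the Force} \quad
Let $n\ge Mm$. Two solutions of \eqref{eq:diff} driven by the same Brownian path satisfy $\frac{d}{dt}|Y_t-Y_t'|^2\le-2L|Y_t-Y'_t|^2$. The solution maps over consecutive intervals of length $c$ are thus $e^{-Lc}$-Lipschitz, and they are independent. Apply Lemma~\ref{lem:var} to $y_{n-Mm},\dots,y_{n-2m},y_{n-m}$. Since $\rho^*(\xi)=0$ and $\rho^*(Q)=a$, we obtain
\[
\E\|\delta_n^y(\xi)\|^2+\E\big(\delta^y_n(Q)-a\big)^2\le C\tau .
\]
Now use Lemma~\ref{lem:feature}(i), and then (iii) with $R=a+1$ and the inequality $(t-1)_+\le t^2$:
\begin{equation}\label{eq:force}
\E|g_n|^2\le2\,\E\|\delta^\theta_n(\xi)-\delta_n^y(\xi)\|^2+2\,\E\|\delta_n^y(\xi)\|^2\le2\Lambda\bar u_n+C\tau .
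\end{equation}
The final bound also holds for $n<Mm$, where $g_n=0$.

\medskip\noindent\textbf{One Step} \quad
Let $q=1-\eta L/2\in[\frac12,1)$. The map $T$ is $q$-Lipschitz, because Assumption~\ref{asm:V} and $\eta\le L/b^2$ give
\[
|T(x)-T(y)|^2\le(1-2\eta L+\eta^2b^2)|x-y|^2\le(1-\eta L)|x-y|^2 .
\]
For $t\in[n\eta,(n+1)\eta]$, equation \eqref{eq:diff} and stationarity give $\E|Y_t-y_n|^2\le2a\eta^2+4d\eta$. Hence $\E|r_n|^2\le C\eta$. The right side of \eqref{eq:difference} is the convex combination of $(T(\theta_n)-T(y_n))/q$ and $\frac2L(r_n+\alpha g_n)$ with weights $q$ and $1-q$. By convexity of $|\cdot|^2$ and \eqref{eq:force},
\begin{equation}\label{eq:rec}
\begin{aligned}
u_{n+1}&\le qu_n+(1-q)\frac8{L^2}\big(\E|r_n|^2+\alpha^2\E|g_n|^2\big)\\
&\le qu_n+(1-q)\big(\beta\bar u_n+\varepsilon_0\big),\qquad\text{where }\varepsilon_0=C(\eta+\alpha^2\tau).
\end{aligned}
\end{equation}

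\noindent\textbf{Overall Bound} \quad
Let $(\Gamma_n)$ be a positive nondecreasing sequence with $1+\beta\bar\Gamma_n\le\Gamma_n$ for all $n$. One choice is $\Gamma_n=(1+\beta/M)^{\lfloor n/m\rfloor}\le e^{\beta n\eta/(Mc)}$, since
\[
\beta\bar\Gamma_n\le\frac\beta M\sum_{0\le i<\lfloor n/m\rfloor}(1+\beta/M)^i=\Gamma_n-1 .
\]
If $\beta<1$, another choice is $\Gamma_n=1/(1-\beta)$. We claim that
\begin{equation}\label{eq:claim}
u_n\le q^nw+\varepsilon\Gamma_n,\qquad\text{where }\varepsilon=\varepsilon_0+\frac{\beta w}{M(1-q^m)}.
\end{equation}
This is true for $n=0$. If it is true up to $n$, summing a geometric series gives $\bar u_n\le\frac{w}{M(1-q^m)}+\varepsilon\bar\Gamma_n$. Therefore $\beta\bar u_n+\varepsilon_0\le\varepsilon(1+\beta\bar\Gamma_n)\le\varepsilon\Gamma_n$, and \eqref{eq:rec} yields
\[
u_{n+1}\le q^{n+1}w+q\varepsilon\Gamma_n+(1-q)\varepsilon\Gamma_n\le q^{n+1}w+\varepsilon\Gamma_{n+1}.
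\]
This proves \eqref{eq:claim}. Finally, $q^n\le e^{-Ln\eta/2}$. In particular $1/(1-q^m)\le1+2/(Lc)$, so $\varepsilon\le C(\eta+\alpha^2(1+w)\tau)$. \qed

\subsubsection{Proof of Corollary \ref{cor:main}}

If $\rho_0$ has a finite second moment, the bound of Theorem~\ref{thm:main} tends to zero. For general $\rho_0$, let $\rho_k^x$ be the law of $\theta_k$ when $\theta_0=x$. Then
\[
\BL[\rho_k,\rho^*]\le\int\min\{2,\W_2[\rho_k^x,\rho^*]\}\,\rho_0(dx)\to0
\]
by the first case and dominated convergence. \qed

\subsection{Proof of Technical Lemmas}

\subsubsection{Proof of Lemma \ref{lem:feature}}

(i) We have $\xi(y)(\omega)e^{-V(y)}=\nabla_y\,e^{\mathrm i\omega\cdot y-V(y)}$. Its integral in $y$ vanishes because $e^{-V}$ has Gaussian decay, so $\rho^*(\xi)=0$. The Gaussian characteristic function gives $K(y,x)=\int e^{\mathrm i\omega\cdot(y-x)}\nu(d\omega)$, and hence
\[
g(x;\mu)=\int e^{-\mathrm i\omega\cdot x}\,\mu(\xi)(\omega)\,\nu(d\omega).
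\]
Both bounds follow by Cauchy--Schwarz. For the Lipschitz bound we also use
\begin{equation}\label{eq:phase}
|e^{\mathrm i\omega\cdot x}-e^{\mathrm i\omega\cdot y}|\le\min\{2,|\omega\cdot(x-y)|\},
\qquad \int(\omega\cdot z)^2\,\nu(d\omega)=s^2|z|^2 .
\end{equation}

(ii) Write
\[
\xi(x)(\omega)-\xi(y)(\omega)=\big(\nabla V(y)-\nabla V(x)\big)e^{\mathrm i\omega\cdot x}
+\big(\mathrm i\omega-\nabla V(y)\big)\big(e^{\mathrm i\omega\cdot x}-e^{\mathrm i\omega\cdot y}\big).
\]
Apply the triangle inequality, \eqref{eq:phase}, and $\int|\omega|^2(\omega\cdot z)^2\nu(d\omega)=(d+2)s^4|z|^2$.

(iii) Averaging (ii) over the pairs $(x_j,x'_j)$ and using Cauchy--Schwarz gives
\[
\|\mu(\xi)-\mu'(\xi)\|^2\le2\ell^2D+2\mu'(Q)\min\{4,s^2D\}.
\]
Split $\mu'(Q)\le R+(\mu'(Q)-R)_+$. Bound the minimum by $s^2D$ in the first part and by $4$ in the second. \qed

\subsubsection{Proof of Lemma \ref{lem:var}}

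We have $\Var F(Z_i)\le\E\|F(Z_i)-F(0)\|^2\le C_B$. Fix $i\le j$. Let $Z'_i$ be a copy of $Z_i$ independent of everything else, and let $Z_j'$ be its image under $\Phi_{j-1}\circ\dots\circ\Phi_i$ (the identity if $j=i$). Then $Z_j'$ has the law of $Z_j$, is independent of $Z_i$, and satisfies $|Z_j-Z'_j|\le e^{-\lambda(j-i)}|Z_i-Z_i'|$. H\"older's inequality with exponents $2,4,4$ gives
\[
\E\big\langle F(Z_i)-\E F(Z_i),F(Z_j)\big\rangle
=\E\big\langle F(Z_i)-\E F(Z_i),F(Z_j)-F(Z_j')\big\rangle\le C_Be^{-\lambda(j-i)}.
\]
Sum these covariances, using $\sum_{i,j}e^{-\lambda|i-j|}\le2M/(1-e^{-\lambda})\le2M(1+1/\lambda)$. \qed

\section{Proof of the Mean-Field Extension}\label{app:mf}

In this appendix, $C$ may also depend on $c$ and $\rho_0$. Let $G_n=g(\cdot;\tilde\rho_n^M)$ for $n\ge Mm$, and $G_n=0$ otherwise. These fields are deterministic, and
\[
\tilde\theta_{n+1}=\Psi_n(\tilde\theta_n),\qquad \Psi_n(x)=T(x)+\eta\alpha G_n(x)+\sqrt{2\eta}\,e_n .
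\]
In particular $\tilde\theta_n=\theta_n$ for $n\le Mm$. We repeat the main argument with $\tilde\theta$ as the reference process.

\medskip\noindent\textbf{Contraction} \quad
Let $v_n=(\E|\tilde\theta_n-y_n|^2)^{1/2}$ and $v_n^*=\max_{i\le n}v_i$. By Lemma~\ref{lem:feature}(i), the supremum norm and the Lipschitz constant of $G_n$ are at most $C(1+v_n^*)$. Identity \eqref{eq:difference} holds for $\tilde\theta$ with $G_n(\tilde\theta_n)$ in place of $g_n$, and $\E|r_n|^4\le C$ by stationarity. Minkowski's inequality gives
\[
v_{n+1}\le qv_n+C\eta+C\eta\alpha(1+v_n^*).
\]
If $C\alpha\le L/4$, induction gives $v_n\le\max\{v_0,1+4C/L\}$. So the $G_n$ are uniformly bounded and uniformly Lipschitz. For $\alpha_0$ small enough, every $\Psi_n$ is therefore $p$-Lipschitz with $p=1-\eta L/4$.

\medskip\noindent\textbf{Sampling Error} \quad
Since $\theta_0$ need not have a fourth moment, we apply Lemma~\ref{lem:var} to the chain $z_0=0$, $z_{n+1}=\Psi_n(z_n)$. Minkowski's inequality in $L^4$ gives
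$\|z_{n+1}-y_{n+1}\|_{L^4}\le q\|z_n-y_n\|_{L^4}+C\eta$, so $\E|z_n|^4\le C$. The lemma, with $\lambda=Lc/4$, shows that for $n\ge Mm$,
\[
\Var\delta_n^z(\xi)+\Var\delta_n^z(Q)\le C/M .
\]
The chain $z$ is independent of $\theta_0$, and $|\tilde\theta_i-z_i|\le p^i|\theta_0|$. Hence Lemma~\ref{lem:feature}(ii) and Assumption~\ref{asm:V} give
\[
\E\|\xi(\tilde\theta_i)-\xi(z_i)\|^2\le Cp^{2i},\qquad
Q(\tilde\theta_i)\le2Q(z_i)+2b^2p^{2i}|\theta_0|^2 .
\]
Also $\frac1M\sum_{j=1}^Mp^{2(n-jm)}\le C/M$. With $R=2+2\sup_i\E Q(z_i)\le C$, and again using $(t-1)_+\le t^2$, it follows that
\begin{equation}\label{eq:mfvar}
\Var\delta_n^{\tilde\theta}(\xi)+\E\big(\delta_n^{\tilde\theta}(Q)-R\big)_+\le C/M .
\end{equation}

\noindent\textbf{Overall Bound} \quad
Now let $u_n=\E|\theta_n-\tilde\theta_n|^2$ and $\Delta_n=g_n-G_n(\theta_n)$, so that $\theta_{n+1}=\Psi_n(\theta_n)+\eta\alpha\Delta_n$. For $n<Mm$ we have $\Delta_n=0$. For $n\ge Mm$, Lemma~\ref{lem:feature}(i) gives $|\Delta_n|\le\|\delta^\theta_n(\xi)-\E\,\delta^{\tilde\theta}_n(\xi)\|$. By Lemma~\ref{lem:feature}(iii) and \eqref{eq:mfvar}, $\E|\Delta_n|^2\le C(\bar u_n+1/M)$. Convexity, as in \eqref{eq:rec}, yields
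\[
u_{n+1}\le pu_n+(1-p)\,C\alpha^2(\bar u_n+1/M),\qquad u_0=0 .
\]
Decrease $\alpha_0$ so that $C\alpha_0^2\le1/2$. Induction then gives $u_n\le2C\alpha^2/M$ for all $n$, which proves Theorem~\ref{thm:mf}. \qed

\end{document}
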